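# The Price of Rewiring: A Sharp Step-Size Limit for Exact Decentralized Optimization on Time-Varying Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed network, decentralized ADMM converges for every penalty parameter, and NIDS converges with the step size of centralized gradient descent. Dynamic GADMM (D-GADMM) was proposed to keep such a network-independent guarantee while the chain of workers is rewired. We show that its guarantee fails, and that no stationary linear method has a uniform guarantee of this kind on rewired rings, whatever its finite memory and number of oracle calls. We then find the price of rewiring up to a constant factor. Every exact method with one primal and one dual integrator diverges on some sequence of chains of $N$ workers unless its step size is $O(1/(LN^3))$, where $L$ is the smoothness constant. This covers ADMM, EXTRA, NIDS and gradient tracking, and it holds for scalar quadratics with any condition number above one. Conversely, gradient tracking converges on every sequence of chains with step size $1/(6LN^3)$. In terms of the spectral gap $\delta$, the threshold is $\delta^{3/2}/L$. Finally, we show that the price disappears under uniformly random rewiring.

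## 1. Introduction

In decentralized learning, $N$ workers minimize a sum of local convex losses by exchanging vectors with their neighbors. The Group ADMM (GADMM) of Elgabli et al. (2019) arranges the workers in a chain and converges for every penalty $\rho>0$. Its dynamic variant, D-GADMM, rebuilds the chain every $\tau$ iterations, so that it can serve moving workers such as vehicles. Its authors state that it converges for every sequence of chains, and they observe that random rewiring makes it as fast as ADMM with a parameter server.

The first statement is false, because the optimal multipliers depend on the order of the chain (Section 3). This looks easy to repair. One can attach the dual variables to the workers instead of the links, and then the optimal state no longer depends on the wiring. The question is whether this or any other repair gives an exact constant-step method that needs no knowledge of the network.

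For linear methods the answer is no, and the repair itself causes the instability. Picture two lanes of vehicles moving in opposite directions, with losses of different curvatures. Each vehicle carries a dual variable that balances its own gradient, so the lanes together transport a net dual flux proportional to the local model. With step size $\gamma$, this amplifies a disturbance of wavelength $N$ at a rate of order $\sqrt{\gamma L/N}$. Averaging damps it only at rate $N^{-2}$. The two rates balance at $\gamma L\approx N^{-3}$, and we prove that this is the true threshold.

## 2. Related Works and Contributions

**Fixed networks.** Decentralized ADMM (Shi et al., 2014), EXTRA (Shi et al., 2015) and NIDS (Li et al., 2019) reach the exact solution with constant parameters. NIDS allows any step size below $2/L$ on any connected graph. For gradient tracking with a fixed positive semidefinite gossip matrix of spectral gap $\delta$, a step size of order $\delta/L$ suffices (Koloskova et al., 2021).

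**Time-varying networks.** Gradient tracking converges under arbitrary switching (Di Lorenzo and Scutari, 2016; Nedić et al., 2017; Li and Lin, 2021). The constant-step conditions known to us require $\gamma L=O(\delta^2)$ or less. Kovalev et al. (2021, 2024) give optimal round complexities, using methods tuned to the network. Their lower bounds concern the propagation of information and do not decide which parameters are stable.

The closest work is that of Sundararajan et al. (2020). They model decentralized methods as linear systems in feedback with gradients, and certify rates under switching by semidefinite programming. We use the same kind of model, but prove instability for all its members at once.

**Random networks.** Randomized dual updates appear in Chambolle et al. (2018) and Condat and Richtárik (2023). Song et al. (2022) construct sparse random topologies whose consensus rate is independent of $N$. Section 6 applies these ideas.

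**Contribution.**

1. No stationary linear method converges uniformly under rewiring for all network sizes (Theorem 3).
2. Every regular exact method requires $\gamma L=O(N^{-3})$ on rewired chains (Theorem 4).
3. Gradient tracking converges whenever $\gamma L\le\delta^{3/2}/6$ (Theorem 5). This improves the exponent $2$, and by Theorem 4 the exponent $3/2$ is optimal.
4. Under random rewiring, a two-neighbor ADMM converges for every $\rho$, with the parameter-server bounds up to absolute constants (Theorem 6).

The lower bounds use extremal norms for matrix products (Rota and Strang, 1960; Berger and Wang, 1992) and a corrector in the style of homogenization theory.

Section 3 gives the model. Sections 4 and 5 treat divergence and convergence, and Section 6 treats random rewiring. Detailed proofs are in the appendices.

## 3. Problem Formulation

The workers solve
$$\min_\theta F(\theta),\qquad F(\theta)=\sum_{n=1}^Nf_n(\theta).\tag{1}$$
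At each iteration they are arranged in a chain or a ring, in an order that may change. For the negative results, $\theta$ is a scalar. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones.

**Failure of D-GADMM.** In D-GADMM, worker $n$ keeps the multiplier $\lambda_n$ of its right link and adds $\rho(\theta_n-\theta_{\rm right})$ to it. Take four strongly convex quadratics with $g_n=f_n'(\theta^\star)$ and $g_3\ne0$, and alternate the chains 1–2–3–4 and 1–3–2–4. Suppose the models converge to $\theta^\star$. Then the increments of $\lambda_2$ tend to zero. Now sum the first-order conditions of the primal updates from the left end to worker 2. This shows that $\lambda_2$ approaches $-g_1-g_2$ on the first chain and $-g_1-g_2-g_3$ on the second, a contradiction.

**Stationary linear methods.** Each worker has a state $s_n\in\mathbb R^m$, initially zero. In each iteration it makes $q$ oracle calls, with queries $x_n\in\mathbb R^q$ and answers $u_{n,i}=f_n'(x_{n,i})$. Indexing the workers by their current positions, an iteration is
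$$x_n=\sum_{|j|\le r}(C_js_{n+j}+D_ju_{n+j}),\qquad s_n^+=\sum_{|j|\le r}(A_js_{n+j}+B_ju_{n+j}).\tag{2}$$
The matrices $D_j$ are strictly lower triangular, except that $D_0$ may have negative diagonal entries. A zero diagonal entry is a gradient call, and a negative one is a proximal call. The integers $m,q,r\ge1$ and the coefficients are arbitrary but do not depend on $N$. On a chain, workers within distance $r$ of an end may use other coefficients of the same form. Running a method with *step size* $\gamma$ means applying it to the losses $\gamma f_n$. For ADMM, $\gamma=1/\rho$.

Any $\tau$ consecutive iterations on one ring or chain form a single iteration of type (2). Our results therefore also cover periodic coefficients and rewiring only every $\tau$ iterations. Head and tail roles are covered by keeping a head and a tail with equal losses together as one worker.

We call a method **safe for $N$** if the following holds. For all convex losses with $L$-Lipschitz derivatives for which (1) has a solution, and every fixed finite list of additive errors in the oracle answers, all queries converge to a common minimizer, uniformly over all sequences of rings.

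Put $A_\pm=\sum_j(\pm1)^jA_j$, and define $B_\pm,C_\pm,D_\pm$ likewise. These describe a ring whose states are all equal, or alternate in sign. We call a method **exact** if it has the following three properties.

- **(E1)** There is $b\in\mathbb R^m$ with $A_0b+B_0\mathbf 1=b$, with $A_jb+B_j\mathbf 1=0$ for $j\ne0$, and with $C_jb+D_j\mathbf 1=0$ for all $j$. On chains we require the same of the end coefficients.
- **(E2)** $A_-$ has spectral radius below one.
- **(E3)** $C_+A_+^kB_+\to-\mathbf 1p^\top$ for some $p$ with $\alpha:=p^\top\mathbf 1>0$.

Property (E1) says that the state $g_nb$ balances the local gradient $g_n$ under any wiring. Property (E2) says that alternating disagreement dies out, and (E3) says that a common gradient moves the model downhill.

Let $Q=(A_+-I)\Pi_0$, where $\Pi_0$ is the spectral projector of $A_+$ at $1$. When $A_+^k$ is expanded in the functions $\binom ki\lambda^k$, the coefficient of $k\cdot1^k$ is $Q$. By (E3), $C_+A_+^kB_+$ converges, necessarily geometrically. Since $A_+b=b-B_+\mathbf 1$, we get $C_+A_+^kb=\alpha k\mathbf 1+O(1)$. Comparing coefficients gives
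$$C_+A_+^iQb=\alpha\mathbf 1,\qquad C_+A_+^iQB_+=0\qquad(i\ge0).\tag{3}$$
In particular $Q\neq0$, so the eigenvalue $1$ of $A_+$ has algebraic multiplicity at least two. We call an exact method **regular** if the multiplicity is exactly two.

**Examples.** Let $\mathcal L$ be the Laplacian, $W=I-\mathcal L/4$ and $u_n=f_n'(\theta_n)$.

| Method | $\theta^+$ | $y^+$ |
|---|---|---|
| Gradient tracking | $W\theta-y-u$ | $W(y+u)-u$ |
| EXTRA | $W\theta-y-u$ | $y+\frac12(I-W)\theta$ |
| NIDS | $W(\theta-y-u)$ | $y+(I-W)(\theta-y-u)$ |

All three are exact and regular, with $b=(0,-1)$. So is GADMM with the worker duals $y_n=\lambda_n-\lambda_{n-1}$. For a head–tail pair with state $(\theta_{\rm tail},y_{\rm head},y_{\rm tail})$, it has $b=(0,-1,-1)$, the matrix $A_-$ is nilpotent, and $A_+$ has eigenvalues $1,1,0$.

## 4. Divergence Analysis

We first show that exact methods are the only candidates. The states never leave the smallest subspace that contains the ranges of the $B_j$ and is invariant under the $A_j$. Restrict to it, and factor out the largest invariant subspace annihilated by all $C_j$. On rings, this *reduced* method produces the same queries as the original one.

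**Lemma 1.** *A reduced method that is safe for some even $N\ge4r+2$ is exact on rings.*

The proof is in Appendix A. The next lemma lets a long connected chain imitate a disconnected network.

Fix curvatures $h_1,\dots,h_K\ge0$ and losses $h_i\theta^2/2$. For a matching $\nu$ of $\{1,\dots,K\}$, define a linear map $M_\nu$ on $s=(s_1,\dots,s_K)$ as follows. A matched pair performs one iteration of a ring on which its two states and losses alternate. An unmatched index performs one iteration of a ring of identical copies.

Now take $N\ge KP+2$ workers. Group $i$ consists of the workers $(i,1),\dots,(i,P)$, with curvature $h_i$. The remaining *spare* workers have curvature $h_1$, and two of them are the ends of every chain. For $w\in\mathbb R^P$, let $s\otimes w$ be the network state that is $w_ts_i$ at $(i,t)$ and zero at the spare workers.

Fix a smooth $\psi$, compactly supported in $(0,1)$, such that $\psi(1-t)=-\psi(t)$ and each of $\psi=1$, $\psi'=1$, $\psi'=-1$ holds on some interval. Put $v_t=\psi(t/(P+1))$.

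**Lemma 2.** *Let $\|\cdot\|$ be a seminorm on network states, possibly taking infinite values, that is invariant under permutations within each group. Suppose that one iteration on any chain, or else on any ring, increases it by at most the factor $\beta=1+P^{-2}$. Put $[s]=\|s\otimes v\|$. Then for $P\ge C$ and every $\nu$,*
$$[M_\nu s]\le(1+CP^{-2})\,[s],\tag{4}$$
*where $C$ depends only on $q$ and $r$.*

The proof is in Appendix B. We can now state the two main results.

**Theorem 3.** *For every stationary linear method and every $L>0$, there are only finitely many even $N$ for which the method is safe.*

The proof is in Appendix C. By (3), an isolated group with zero curvature and an unbalanced dual variable drifts without bound. We show that meeting groups with positive curvature turns this displacement into a new imbalance. Some product of the $M_\nu$ then has spectral radius above one, which contradicts Lemma 2.

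**Theorem 4.** *Fix a regular exact method and $\kappa>1$. There are $h_0,C>0$ such that, whenever $0<h\le h_0$ and $N\ge Ch^{-1/3}$, there exist*

*(i) losses $f_n(\theta)=\frac12h_n\theta^2+g_n\theta$ with $h_n\in\{h,\kappa h\}$, and*

*(ii) an eventually periodic sequence of chains with fixed end workers,*

*for which the states grow exponentially, starting from zero and with exact oracle answers. The same holds for rings.*

*Consequently, for all large $N$ and every step size $\gamma\ge\kappa C^3/(LN^3)$, the method diverges on some $L$-smooth problem of condition number $\kappa$.*

The proof is in Appendix D. It studies two groups that slide past each other, on the plane spanned by the slow primal and dual modes. If there is no divergence, then in a suitable norm the coupling from dual to primal is $O(P^{-2})$, and the coupling from primal to dual is $O(P^{-1})$. But the trace of their product is $\alpha(\kappa-1)h/2+O(h^2)$ for every regular exact method. Hence $h=O(P^{-3})$.

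## 5. Convergence Analysis

We now show that the threshold is attained, in any dimension. Write $\nabla f(\theta)=(\nabla f_n(\theta_n))_n$. A bar denotes the average over the workers, and a tilde denotes the deviation from it. Gradient tracking starts from $\theta^0=0$, $d^0=\nabla f(0)$ and iterates
$$\theta^{k+1}=W_k\theta^k-\gamma d^k,\qquad d^{k+1}=W_kd^k+\nabla f(\theta^{k+1})-\nabla f(\theta^k).\tag{5}$$

**Theorem 5.** *Let each $f_n$ be convex and $L$-smooth, and let $\theta^\star$ solve (1). Let the $W_k$ be any symmetric matrices with $W_k\mathbf 1=\mathbf 1$ whose eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-\delta]$. If $0<\gamma L\le\delta^{3/2}/6$, then*

*(i) all models converge to a common minimizer, and*

*(ii)* $\displaystyle\sum_{k\ge1}\big(F(\bar\theta^k)-F(\theta^\star)\big)\le\frac{N|\theta^\star|^2}{2\gamma}+\frac{|\tilde d^0|^2}{9L}.$

The proof is in Appendix E. It follows the small-gain approach of Nedić et al. (2017), with one extra step: an energy estimate for the displacement caused by averaging, which saves a factor $\sqrt\delta$.

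For chains and rings, $W_k=I-\mathcal L_k/4$ has $\delta\ge\sin^2(\pi/2N)\ge N^{-2}$. Thus $\gamma=1/(6LN^3)$ always works, which matches Theorem 4.

## 6. Extension to Random Rewiring

The speed-up observed by Elgabli et al. (2019) can be proved for a method with worker duals, provided that each chain is drawn independently of the past.

**Algorithm 1 (ADMM on random chains).** Start with $z_n=y_n=0$. For $k=0,1,\dots$:

1. Each worker computes $\theta_n^k=\arg\min_\theta\big\{f_n(\theta)+\langle y_n^k,\theta\rangle+\frac\rho2|\theta-z_n^k|^2\big\}$.
2. A uniformly random chain is drawn. Each worker sends $\theta_n^k$ to its neighbors and forms $e_n=\sum_{j\sim n}(\theta_n^k-\theta_j^k)$.
3. Each worker sets $z_n^{k+1}=\theta_n^k-e_n/3$ and $y_n^{k+1}=y_n^k+\rho e_n/6$.

**Theorem 6.** *Let the $f_n$ be closed, proper and convex, and suppose that $g_n\in\partial f_n(\theta^\star)$ with $\sum_ng_n=0$. Put $G_k=\sum_n\big(f_n(\theta_n^k)-f_n(\theta^\star)-\langle g_n,\theta_n^k-\theta^\star\rangle\big)$. For every $N\ge2$ and $\rho>0$:*

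*(i) the models converge almost surely to a common minimizer;*

*(ii)* $\displaystyle\mathbb E\sum_{k\ge0}\Big(2G_k+\rho|z^k-\theta^k|^2+\frac\rho6|\tilde\theta^k|^2\Big)\le\rho N|\theta^\star|^2+\frac3\rho|g|^2;$

*(iii) if each $f_n$ is $\mu$-strongly convex and $L$-smooth, and $\rho=\sqrt{\mu L}$, the mean squared error is $O\big((1-\frac18\sqrt{\mu/L})^k\big)$.*

The proof is in Appendix F. These are the standard bounds for parameter-server ADMM, up to absolute constants. Algorithm 1 is itself exact and regular, so by Theorem 4 it does not tolerate arbitrary rewiring.

## 7. Conclusions and Future Work

The best admissible step size of a regular exact method is of order $1/(LN^3)$ on arbitrarily rewired chains. On fixed or uniformly random chains, it need not depend on $N$ at all.

Theorem 4 varies only the step size. It does not apply when other coefficients, or the number of gossip rounds per iteration, are also tuned to $N$. Theorem 3 shows that every stationary linear method needs some such tuning. It is stated for rings, and it does not cover diminishing steps, nonlinear adaptation, designated leaders, or methods that assume a known strong convexity constant. The dependence of the threshold on the rewiring period $\tau$ remains open.

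## Appendix A. Proof of Lemma 1

Let $N\ge2r+2$, and let $Z=\mathbb R^m\otimes\mathbf 1^\perp$ be the space of network states that sum to zero. On a ring, zero-sum states and answers give zero-sum states and queries.

*Reachability and observability.* Permutation matrices span all linear maps of $\mathbf 1^\perp$. Hence a permutation-invariant subspace of $Z$ has the form $V\otimes\mathbf 1^\perp$. Also, any $2r+1$ entries of a zero-sum vector can be prescribed freely.

Apply these facts to the span of the states reachable with zero-sum answers and arbitrary rings. Its $V$ contains the ranges of the $B_j$ and is invariant under the $A_j$, so $V=\mathbb R^m$. Next apply them to the states of $Z$ that, with zero answers, give zero queries along every sequence of rings. This $V$ is invariant and annihilated by the $C_j$, so $V=0$. Thus:

> (∗) Every state of $Z$ is a linear combination of reachable states, and is determined by its queries along finitely many finite sequences of rings.

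Any finite list of answers can be produced by oracle errors. Now suppose the method is safe for an even $N\ge4r+2$.

*Proof of (E2).* Take zero losses. By safety and linearity, the queries from any state of $Z$ converge uniformly to a common limit, which must be zero. By (∗), the states also tend to zero. Alternating states on a fixed ring give (E2).

*Proof of (E1).* Take linear losses with slopes $g_n=(-1)^n$. On the fixed ring, the state tends to $s^\star=(g_nb)_n$, where $b=(I-A_-)^{-1}B_-\mathbf 1$. By uniform convergence, the queries from $s^\star$ vanish along every sequence of rings. The same is then true of the successor of $s^\star$ under any ring, so this successor equals $s^\star$ by (∗). Since $N\ge4r+2$, a window of $2r+1$ workers can carry any pattern of signs. This gives the identities in (E1).

*Proof of (E3).* Take zero losses, and give all workers the same unit error in one call. The later queries form a column of $C_+A_+^kB_+$, which must converge to a multiple of $\mathbf 1$. This defines $p$. Under the common slope $-1$, the queries are $\alpha k\mathbf 1+O(1)$. If $\alpha\le0$, they stay below some $X$. A smooth convex loss with slope $-1$ on $(-\infty,X+1]$ and a minimizer further right would produce the same run, contradicting safety. ∎

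## Appendix B. Proof of Lemma 2

Below, $C$ changes from line to line. Let $S$ be the cyclic shift on $\mathbb R^P$, and put $\Delta=S-2I+S^{-1}$ and $R=(q+1)r$. One iteration depends only on workers within distance $R$.

*Comparing profiles.* Suppose that $z\in\mathbb R^P$ has at least $k$ entries equal to $1$ and $k$ equal to $-1$. Then every zero-sum $w$ satisfies
$$\|s\otimes w\|\le(P/k)\,|w|_\infty\,\|s\otimes z\|.\tag{6}$$
To see this, swap $j\le k$ of the entries $1$ with entries $-1$, subtract the result from $z$, and halve. This shows that any vector $z'$ with $j$ entries $1$, $j$ entries $-1$ and zeros elsewhere has $\|s\otimes z'\|\le\|s\otimes z\|$. Each extreme point of $\{w:\sum w_t=0,\ |w|_\infty\le1\}$ is a sum of at most $P/k$ such vectors, which proves (6). Taking $z=v$ gives
$$\|s\otimes w\|\le C|w|_\infty[s].\tag{7}$$

*The chain.* For an unmatched $i$, form the segment $(i,1),\dots,(i,P)$. For a pair $\{i,i'\}$, form the segment $(i,1),(i',1),(i,2),(i',2),\dots$. Join the segments and put the spare workers at the ends, closing the chain in the case of rings. Let $\mathbf M$ be the resulting iteration matrix.

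Suppose $w$ vanishes on its first and last $2R$ entries. Then the workers near junctions and ends see only zero states, and
$$\mathbf M(s\otimes w)=\sum_{|j|\le R}(M^{(j)}s)\otimes S^jw,\qquad\sum_jM^{(j)}=M_\nu,\tag{8}$$
for matrices $M^{(j)}$ that do not depend on $s$ or $w$.

*Bounding each term.* Let $z$ vanish on these margins and have equally many entries $1$ and $-1$, at least $P/(10R)$ of each, spaced $2R+1$ apart, with zeros elsewhere. The vectors $S^jz$, $|j|\le R$, have disjoint supports. In every group, swap the positive and negative positions of one $S^jz$. Subtracting the permuted state from $\mathbf M(s\otimes z)$ and halving leaves only $(M^{(j)}s)\otimes S^jz$. Its seminorm is therefore at most $\beta\|s\otimes z\|$. By (6) and (7), $[M^{(j)}s]\le C[s]$.

*Symmetrizing.* Reversing the index $t$ in every group gives another chain, for which (8) holds with $S^{-j}$ in place of $S^j$. Let $\mathbf U$ be the average of the two iteration matrices, so that $\|\mathbf Uy\|\le\beta\|y\|$. The vector $\frac12(S^j+S^{-j})w-w$ sums to zero, and its entries are at most $\frac12j^2|\Delta w|_\infty$ in absolute value. Hence
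$$\|\mathbf U(s\otimes w)-(M_\nu s)\otimes w\|\le C|\Delta w|_\infty[s].\tag{9}$$
Taking $w=v$, for which $|\Delta v|_\infty\le CP^{-2}$, proves (4). ∎

## Appendix C. Proof of Theorem 3

Suppose that the reduced method is safe for infinitely many even $N$. By Lemma 1, it is exact. Take $K=4$ groups with curvatures $h,h',0,0$. We claim that, for some arbitrarily small $h,h'>0$, a product of the matrices $M_\nu$ has spectral radius above one. Suppose that the claim is false.

*Step 1: a trace identity.* All products have trace at most $4m$ in absolute value. Let $\mathfrak A$ be the algebra generated by $I$ and the $M_\nu$. The matrix $M_\emptyset^k-M_{34}^k$ vanishes on groups 1 and 2. On groups 3 and 4, it equals
$$\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(A_+^k-A_-^k).$$
Let $\mathbf Q\in\mathfrak A$ be its coefficient of $k\cdot1^k$. By (E2), it is obtained by replacing $A_+^k-A_-^k$ with $Q$. For $X\in\mathfrak A$, the sequence $\operatorname{tr}((M_\emptyset^k-M_{34}^k)X)$ is bounded. Therefore
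$$\operatorname{tr}(\mathbf QX)=0\qquad(X\in\mathfrak A).\tag{10}$$

*Step 2: the slow mode of the pair $\{1,3\}$.* Put $R_\pm(z)=(z-A_\pm)^{-1}$. The transfer function from the answers of group 1 to its queries is
$$T(z)=\tfrac12\sum_\pm\big(C_\pm R_\pm(z)B_\pm+D_\pm\big)=-\frac{\mathbf 1p^\top}{2(z-1)}+H(z),$$
where $H$ is holomorphic at $1$ by (E2) and (E3). Away from the spectra of $A_\pm$, the eigenvalues of the pair are the zeros of $\det(I-hT(z))$, with multiplicity. Near $1$, these solve
$$z-1+\tfrac h2\,p^\top(I-hH(z))^{-1}\mathbf 1=0.$$
The implicit function theorem gives a holomorphic root $\lambda(h)=1-\alpha h/2+O(h^2)$. It is a simple eigenvalue of the pair for small $h\ne0$.

The right and left null vectors of $I-hT(\lambda)$ are $u_h=(I-hH(\lambda))^{-1}\mathbf 1$ and $p_h^\top=p^\top(I-hH(\lambda))^{-1}$. Up to nonzero factors, the group-3 components of the right and left eigenvectors are therefore
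$$e_h=\big(R_+(\lambda)B_+-R_-(\lambda)B_-\big)u_h,\qquad\ell_h^\top=p_h^\top\big(C_+R_+(\lambda)-C_-R_-(\lambda)\big).$$

*Step 3: the loop gain is nonzero.* The function $G(h',h)=\ell_{h'}^\top Qe_h$ is holomorphic on a product of punctured discs. Fix $h$, and consider its residue at $h'=0$. The terms containing $C_-$ are holomorphic there, and the term containing both $C_+$ and $B_+$ vanishes by (3). Only
$$-p_{h'}^\top C_+R_+(\lambda(h'))\,Q\,R_-(\lambda(h))B_-u_h$$
contributes. As $h\to0$, the vector $R_-(\lambda(h))B_-u_h$ tends to $b$, by (E1). By (3), $C_+R_+(z)Qb=\alpha\mathbf 1/(z-1)$. The residue thus tends to $2\alpha\ne0$, so $G\not\equiv0$.

It follows that $G(h',h)G(h,h')\ne0$ on an open set of arbitrarily small positive pairs. Choose a pair in it for which $\lambda(h)$ is a simple eigenvalue of the whole matrix $M_{13}$, and $\lambda(h')$ is a simple eigenvalue of $M_{23}$. This is possible because $\lambda$ is injective near zero, so each condition excludes only finitely many values of one curvature for each value of the other.

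The two spectral projectors $\Pi_{13},\Pi_{23}$ have rank one and lie in $\mathfrak A$. The trace of $\mathbf Q\Pi_{13}\mathbf Q\Pi_{23}$ is a nonzero multiple of $G(h',h)G(h,h')$. This contradicts (10) and proves the claim. By continuity, the claim remains true with four positive curvatures, all below $L$.

*Step 4: returning to rings.* Take a large $N$ for which the method is safe, and put $P=\lfloor(N-2)/4\rfloor$. Let $\|y\|$ be the supremum of the absolute values of all queries from the state $y$, over all times and all sequences of rings. This seminorm satisfies the hypotheses of Lemma 2.

It is finite on $Z$, by (∗) and safety. It is also definite on $Z$: zero queries give zero answers, and then (∗) applies. Hence $[\cdot]$ is a norm. By (4), a product of $k$ matrices $M_\nu$ has spectral radius at most $(1+CP^{-2})^k$. Letting $N\to\infty$ contradicts the claim. ∎

## Appendix D. Proof of Theorem 4

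Take two groups with curvatures $h_1=\kappa h$ and $h_2=h$. Let $M=M_{12}$ and $J(s_1,s_2)=(s_1,-s_2)$. The constants $c,C>0$ below depend only on the method and on $\kappa$.

*Step 1: the slow plane.* By regularity, $Q$ has rank one and $Q^2=0$. Write $Q=\alpha a\eta^\top$ with $a=Qb/\alpha$. Together with (3), this gives
$$A_+a=a,\quad C_+a=\mathbf 1,\quad\eta^\top A_+=\eta^\top,\quad\eta^\top B_+=0,\quad\eta^\top a=0,\quad\eta^\top b=1.$$
Hence $M$ preserves the dual sum $\Lambda(s)=\eta^\top(s_1+s_2)$. By (E1), it fixes the vector $\Phi=(a+h_1b,\ a+h_2b)$.

At $h=0$, the matrix $M$ acts as $A_+$ on symmetric pairs and as $A_-$ on antisymmetric pairs. For small $h$, it therefore has exactly two eigenvalues near $1$. Their spectral projector $\Pi$ is analytic in $h$, and $\Lambda\Pi=\Lambda$. Its range $E$ has the basis $\Phi$, $\Psi=\Pi(b,b)$.

Define two operators on $E$ by $\mathcal D=M-I$ and $\mathcal G=\Pi MJ$. Then
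$$\mathcal D\Phi=0,\qquad\mathcal D\Psi=(\alpha+O(h))\Phi+O(h)\Psi.$$
At $h=0$, the map $J$ sends $E$ into $\ker\Pi$. Hence all entries of $\mathcal G$ in this basis are $O(h)$. Moreover,
$$\Lambda(\mathcal G\Phi)=h_1-h_2,\qquad\Lambda(\Phi)=h_1+h_2,\qquad\Lambda(\Psi)=2.$$
The $\Psi$-coordinate of $\mathcal G\Phi$ is therefore $(h_1-h_2)/2+O(h^2)$, and
$$\operatorname{tr}(\mathcal D\mathcal G)=\tfrac12\alpha(\kappa-1)h+O(h^2).\tag{11}$$

*Step 2: the losses and the norm.* Let $P\ge C$ and $h\le P^{-2}$. Give worker $(i,t)$ the linear coefficient $v_t$, and give the spare workers the coefficient zero. The minimizer is $0$. By (E1), the state $s^\star=(b,b)\otimes v$ is stationary under every chain. The error $s^k-s^\star$ starts at $-s^\star$ and evolves by the homogeneous iteration matrices $\mathbf M_\sigma$ of the chains $\sigma$. Define
$$\|y\|=\sup_{k\ge0}\ \max_{\sigma_1,\dots,\sigma_k}\beta^{-k}|\mathbf M_{\sigma_k}\cdots\mathbf M_{\sigma_1}y|.$$
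This satisfies the hypotheses of Lemma 2. Assume that $\|s^\star\|<\infty$. We show that $h\le CP^{-3}$.

Reversing the indices of group 2 shows that $[Js]=[s]$. Let $Y$ be the inverse of $I-M$ on $\ker\Pi$, extended by zero on $E$. Both $\Pi$ and $Y$ are resolvent integrals over fixed contours. By the Cayley–Hamilton theorem, they are polynomials in $M$ whose degrees and coefficients are bounded uniformly in $h$. By (4), the maps $\Pi$, $\mathcal G$ and $X=YMJ$ increase $[\cdot]$ by at most a factor $C$.

The vectors $\Psi$ and $\mathcal D\Psi$ span $E$, so $[\cdot]$ is a finite norm on $E$. We write $\|\cdot\|_E$ for the induced operator norm.

*Step 3: bounding $\mathcal D$.* On $E$, the eigenvalues of $M$ are $1$ and $\lambda=1+O(h)$, and
$$M^k-I=(1+\lambda+\dots+\lambda^{k-1})\mathcal D.$$
For $k=P^2$, the left side has norm at most $C$ by (4), and the sum is at least $cP^2$. Hence
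$$\|\mathcal D\|_E\le CP^{-2}.\tag{12}$$

*Step 4: bounding $\mathcal G$.* Put $\partial=(S-S^{-1})/2$. Shifting group 1 by $S$ and group 2 by $S^{-1}$ preserves $\|\cdot\|$, and maps $s\otimes w$ to
$$s\otimes w+Js\otimes\partial w+\tfrac12s\otimes\Delta w.$$
Let $\mathbf T$ be this shift followed by the map $\mathbf U$ of (9). Then $\|\mathbf Ty\|\le\beta\|y\|$.

For $z\in E$ and $w\in\{v,\partial v\}$, define the corrected state
$$\Gamma(z,w)=z\otimes w+Xz\otimes\partial w.$$
The definition of $X$ gives $MJz+MXz=Xz+\mathcal Gz$. Also, $|\partial^2w|_\infty$ and $|\Delta\partial w|_\infty$ are at most $|\Delta w|_\infty$. Thus (7) and (9) give
$$\big\|\mathbf T\,\Gamma(z,w)-\Gamma(z,w)-\mathcal Dz\otimes w-\mathcal Gz\otimes\partial w\big\|\le C|\Delta w|_\infty[z].\tag{13}$$

Let $\omega=\|\mathcal G\|_E\le C$, and choose $z\in E$ with $[z]=1$ and $[\mathcal Gz]=\omega$. Since $\mathcal G$ has trace $O(h)$ and determinant $O(h^2)$, the Cayley–Hamilton theorem gives $[\mathcal G^2z]\le C(h\omega+h^2)$. Put
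$$y_k=\Gamma(z,v)+k\,\Gamma(\mathcal Gz,\partial v).$$
Differences of $v$ of order $j$ are $O(P^{-j})$. By (13), up to an error of norm $C(P^{-2}+k\omega P^{-3})$, the state $\mathbf Ty_k-y_{k+1}$ equals
$$\mathcal Dz\otimes v-X\mathcal Gz\otimes\partial^2v+k\big(\mathcal D\mathcal Gz\otimes\partial v+\mathcal G^2z\otimes\partial^2v\big).$$
Using (7), (12) and $h\le P^{-2}$, we obtain for $k\le P^2$
$$\|\mathbf Ty_k-y_{k+1}\|\le CP^{-2}(1+k\omega/P).$$
Since $\|y_0\|\le C$ and $\beta^k\le e$, summing these errors gives
$$\|y_k\|\le C+CkP^{-2}(1+k\omega/P).$$

For a lower bound, apply (6) with the comparison vector $(P+1)\partial v$. It gives $\|\mathcal Gz\otimes\partial v\|\ge c\omega/P$, while the corrector $X\mathcal Gz\otimes\partial^2v$ has norm at most $C\omega/P^2$. Hence $\|y_k\|\ge ck\omega/P-C$.

Take $k=\lfloor\varepsilon P^2\rfloor$ with a small constant $\varepsilon$. The two bounds give $k\omega/P\le C$, that is,
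$$\|\mathcal G\|_E\le CP^{-1}.\tag{14}$$

*Step 5: conclusion.* We have $|\operatorname{tr}(\mathcal D\mathcal G)|\le2\|\mathcal D\|_E\|\mathcal G\|_E$. For small $h$, equations (11), (12) and (14) therefore give $h\le C_0P^{-3}$, for a constant $C_0$.

Choose $P=\lceil(2C_0/h)^{1/3}\rceil$. For small $h$, this satisfies $P\ge C$ and $h\le P^{-2}$, but violates $h\le C_0P^{-3}$. Hence $\|s^\star\|=\infty$ for every $N\ge2P+2$.

Let $\mathcal V$ be the span of the orbit of $s^\star$ under products of the $\mathbf M_\sigma$. Their joint spectral radius on $\mathcal V$ is at least $\beta>1$. For a finite set of matrices, the joint spectral radius is the supremum, over $k$ and over products of $k$ members, of the $k$-th root of the spectral radius (Berger and Wang, 1992). Some product thus has spectral radius above one on $\mathcal V$, and some vector of the orbit grows exponentially under its powers. This gives the required eventually periodic sequence.

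The proof for rings is identical. For the last statement, take $h=(C/N)^3$ and divide the losses by $\gamma$. ∎

## Appendix E. Proof of Theorem 5

Fix a horizon $T$. Let $X,D,G,E$ be the $\ell^2$ norms, over $0\le k\le T$, of the sequences $|\tilde\theta^k|$, $|\tilde d^k|$, $\sqrt N|\bar d^k|$ and $|(I-W_k)\theta^k|$, respectively. Put $\zeta=|\tilde d^0|$.

*Disagreement.* From $|\tilde\theta^{k+1}|\le(1-\delta)|\tilde\theta^k|+\gamma|\tilde d^k|$, we get $X\le\gamma D/\delta$. Since $W_k^2+(I-W_k)^2\preceq I$,
$$|\tilde\theta^{k+1}|^2\le|\tilde\theta^k|^2-|(I-W_k)\theta^k|^2+2\gamma|\tilde\theta^k||\tilde d^k|+\gamma^2|\tilde d^k|^2.$$
Summing gives $E^2\le2\gamma XD+\gamma^2D^2\le3\gamma^2D^2/\delta$. The increments $\theta^{k+1}-\theta^k$ therefore have $\ell^2$ norm at most $3\gamma D/\sqrt\delta+\gamma G$.

Next, $|\tilde d^{k+1}|\le(1-\delta)|\tilde d^k|+L|\theta^{k+1}-\theta^k|$, so
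$$D\le\frac\zeta{\sqrt\delta}+\frac{3\gamma L}{\delta^{3/2}}D+\frac{\gamma L}\delta G.$$
The coefficient of $D$ on the right is at most $1/2$. Hence
$$D\le\frac{2\zeta}{\sqrt\delta}+\frac{2\gamma L}\delta G,\qquad\gamma LX^2\le\frac{2\gamma\zeta^2}{9L}+\frac{\gamma^2G^2}{27}.\tag{15}$$

*The average.* By (5), $\bar d^k=\frac1N\sum_n\nabla f_n(\theta_n^k)$ and $\bar\theta^{k+1}=\bar\theta^k-\gamma\bar d^k$. Convexity and smoothness give
$$f_n(\bar\theta^{k+1})\le f_n(\theta^\star)+\langle\nabla f_n(\theta_n^k),\bar\theta^{k+1}-\theta^\star\rangle+\tfrac L2|\bar\theta^{k+1}-\theta_n^k|^2.$$
Summing over $n$ yields
$$N|\bar\theta^{k+1}-\theta^\star|^2+2\gamma\big(F(\bar\theta^{k+1})-F(\theta^\star)\big)+\gamma^2(1-\gamma L)N|\bar d^k|^2\le N|\bar\theta^k-\theta^\star|^2+\gamma L|\tilde\theta^k|^2.\tag{16}$$
Sum (16) over $k$, and use (15) and $1-\gamma L-\frac1{27}\ge\frac12$. This proves (ii), and bounds $G$, $D$ and $X$ independently of $T$.

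Thus $\tilde\theta^k\to0$ and $F(\bar\theta^k)\to F(\theta^\star)$. By (16), the distance from $\bar\theta^k$ to each minimizer converges. A cluster point of $\bar\theta^k$ is a minimizer, so it is the limit. This proves (i). ∎

## Appendix F. Proof of Theorem 6

Fix an iteration. Put $x=\theta-\mathbf 1\theta^\star$, $w=z-\mathbf 1\theta^\star$ and $p=y+g$. The blocks of $p$ sum to zero. Define
$$V=\rho|w|^2+\tfrac3\rho|p|^2.$$
The vector $u=\rho(w-x)-y$ is a subgradient of $\sum_nf_n(\theta_n)$. Hence $H:=\langle u-g,x\rangle\ge G_k\ge0$, and
$$2H=\rho\big(|w|^2-|x|^2-|w-x|^2\big)-2\langle p,x\rangle.$$

A chain has $\operatorname{tr}\mathcal L=2(N-1)$ and $\operatorname{tr}\mathcal L^2=6N-8$. By symmetry, conditionally on the past, $\mathbb E\mathcal Lx=2\tilde x$ and $\mathbb E|\mathcal Lx|^2\le6|\tilde x|^2$. Therefore
$$\mathbb E|w^+|^2\le|x|^2-\tfrac23|\tilde x|^2,\qquad\tfrac3\rho\mathbb E|p^+|^2\le\tfrac3\rho|p|^2+2\langle p,x\rangle+\tfrac\rho2|\tilde x|^2.$$
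Combining the last two displays gives
$$\mathbb EV^+\le V-2H-\rho|w-x|^2-\tfrac\rho6|\tilde x|^2.\tag{17}$$
Summing (17) proves (ii).

For (i), the supermartingale $V$ converges almost surely, for each saddle point $(\theta^\star,g)$. Using a countable dense set, this holds for all saddle points simultaneously (Combettes and Pesquet, 2015). By (ii), $z^k-\theta^k\to0$ and $\tilde\theta^k\to0$ almost surely. Subdifferentials have closed graphs, so each cluster point of $(z^k,-y^k)$ is a saddle point. For that saddle point $V\to0$, which proves (i).

For (iii), we have $2H\ge\mu|x|^2+|u-g|^2/L$. Since $p=\rho(w-x)-(u-g)$,
$$V\le2\rho|x|^2+8\rho|w-x|^2+\tfrac6\rho|u-g|^2\le8\sqrt{L/\mu}\,\big(2H+\rho|w-x|^2\big).$$
By (17), $\mathbb EV^+\le(1-\frac18\sqrt{\mu/L})V$. Finally, $\mu|x|^2\le2H\le V$. ∎
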